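# Max Pooling in Linear Size: How the Depth Depends on the Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Šíma and Cabessa showed that a ReLU neural network (NN) of quadratic size computes the maximum of $n$ nonnegative numbers, provided the maximum is at most $K$ times its gap to the second largest value. With unit weights, their NN has depth $\Theta(\log K)$. We reduce the size to linear and determine how much depth this takes. Up to a factor of $O(\log n)$, the least size at depth $d\ge5$ is $n\cdot\min(n,K)^{2^{-\Theta(d)}}$. The lower bound allows arbitrary real weights and fan-in. For $b$-bit integer or floating-point inputs, we obtain size $16n$ and depth $2\lceil\log_2 b\rceil+3$, independently of $n$. With unit weights, size $O(n)$ and depth $O(\log^2 b)$ suffice.

**Keywords:** Max pooling · ReLU · Limited precision · Size-depth tradeoff

## 1 Introduction

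Convolutional neural networks (CNNs) alternate layers of ReLU neurons with max pooling layers. Replacing the latter by ReLU neurons gives a model with one type of unit, which is easier to analyze. The cost of this replacement is the complexity of $\mathrm{MAX}_n$, the maximum of $n$ nonnegative numbers.

Numbers in a computer have limited precision, and Šíma and Cabessa [11] showed how to exploit this. Let $\mu_1$ and $\mu_2$ be the largest and second largest input values, and suppose that $\mu_1/(\mu_1-\mu_2)\le K$. Their Theorem 2 computes $\mu_1$ with size $rn^2+n+1$, depth $2r+2$ and weight $\max(1,\sqrt w)$, whenever $(w+1)^r\ge K$. For $b$-bit integers and unit weights, this gives size $\Theta(bn^2)$ and depth $\Theta(b)$.

We ask how many neurons this problem really needs. Our upper bounds (Section 3) give size $O\big(n\min(n,K\log n)^{2^{-k}}\big)$ at depth $2k+5$, and the same size with small weights at a somewhat larger depth (Theorem 1). For $b$-bit data types, linear size is reached at depth $O(\log b)$, or $O(\log^2b)$ with unit weights (Corollary 1). Our lower bound (Section 4) shows that depth $d$ requires $\Omega\big(n\min(n,K)^{2^{-d-2}}/\log n\big)$ neurons (Theorem 2). Hence linear size takes depth $\Theta(\log\log\min(n,K))$, unless $K$ is tiny compared with $n$ (Corollary 2).

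For unrestricted inputs, a binary tree computes $\mathrm{MAX}_n$ with linear size and logarithmic depth [1, 11]. Brunck et al. [3] recently proved that two hidden layers suffice, and Zimmermann [14] gave such a NN of size $2^{O(n\log n)}$. The construction closest to ours is due to Safran, Reichman and Valiant [10]. They approximate the maximum in $L_2$ with depth $2k+1$ and width $O(n^{1+1/(2^k-1)})$, which becomes linear at depth $O(\log\log n)$. Like theirs, our NN uses groups of doubly exponentially growing size, an idea from Valiant's parallel algorithm [13]. We stop the grouping once the number of neurons available per remaining number matches the precision. That a small range of values speeds up parallel maximum finding is known for PRAMs [6]. Dutta, Safran and Valiant [5] achieve constant depth and linear width on average over uniformly random inputs, whereas our NNs must be exact on every admissible input.

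Safran [9] proved that exact computation on the whole cube at depth $d$, for $3\le d\le\log_2\log_2n$, needs width $\Omega(n^{1+1/(2^{d-2}-1)})$. That bound requires correctness for arbitrarily small gaps, so it does not apply here. Our proof follows the layer-by-layer pattern of [13, 9] and uses random restrictions, as has been done for threshold circuits [7]. The new difficulty is that $K$ may be far smaller than $n$, so a restriction must not shrink the range of the inputs by a power of $n$.

## 2 A Formal Model of NNs and Inputs with a Gap

We use the model of [11]. A NN is a directed acyclic graph with $n$ inputs and one output neuron. Each non-input neuron applies $R(\xi)=\max(0,\xi)$ to its *excitation* $\xi$, which is an affine function of the states of its predecessors. Connections may skip layers. The *size* is the number of non-input neurons, and the *depth* is the number of non-input layers. The *weight* is the largest absolute value of a connection weight, biases excluded.

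For $x\in\mathbb R^n_{\ge0}$, write $\mu_1=\max_i x_i$. For $K\ge2$, let

$$\mathcal P_K=\{x\in\mathbb R^n_{\ge0}\mid \text{for each } i,\ x_i=\mu_1\text{ or }x_i\le(1-1/K)\mu_1\}.$$

For $x\neq 0$, this is exactly the condition $\mu_1/(\mu_1-\mu_2)\le K$ of [11]. Ties are allowed. We use the same symbol in every dimension. Throughout, $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm.

A *form* is an affine combination of states whose coefficients lie in $[-1,1]$. It can be fed to later neurons without an extra layer. A *block* is a network with a distinguished form $F$, in place of an output neuron, such that

$$0\le F(x)\le\mu_1\ \text{ for all }x\ge0,\qquad F(x)=\mu_1\ \text{ for }x\in\mathcal P_K .$$

Split the coordinates of $x\in\mathcal P_K$ into groups and apply a block to each group. A group containing $\mu_1$ lies in $\mathcal P_K$ and returns $\mu_1$. Every other group returns at most $(1-1/K)\mu_1$. Thus *the vector of results lies in $\mathcal P_K$ and has the same maximum*. The results are forms over disjoint sets of units, so feeding them into further blocks does not increase the weights of those blocks.

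## 3 Upper Bounds

In the following theorem, the parameter $k$ trades depth for size, and the parameter $r$ trades depth for weight.

**Theorem 1.** *Let $n,K\ge2$, let $k\ge0$ be an integer, and put $Q=\min(n,K\log_2n)$. The maximum can be computed on $\mathcal P_K$ by a NN of size $O(nQ^{2^{-k}})$ that has either*

*(a) depth at most $2k+5$ and weight at most $\sqrt{2K}$, or*

*(b) depth $O((k+1)(r+1))$ and weight at most $\sqrt w$, for any $w\ge1$ and integer $r\ge0$ with $(w+1)^{2^r}\ge K$.*

*If $\mu_1$ is also known to lie in a fixed finite set $V\ni0$ with $|V|\ge2$, then one can take $Q=\min(n,|V|)$. In that case, (a) holds with depth at most $2k+3$ and size at most $8n\lceil Q^{2^{-k}}\rceil$. All implied constants are absolute.*

We prepare the proof with three lemmas. The first turns a good lower estimate into the exact maximum, using the tie-breaking formula (9) of [11].

**Lemma 1.** *Let $0\le\tau\le\mu_1$ and $e_i=R(x_i-\tau)$, and put*

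$$F=\tau+\sum_iR\Big(e_i-\sum_{l<i}e_l\Big).$$

*Then $0\le F\le\mu_1$. If $x\in\mathcal P_K$ and $\tau\ge(1-1/K)\mu_1$, then $F=\mu_1$.*

*Proof.* The $i$th summand is at most $R(e_i-\max_{l<i}e_l)$, where the empty maximum is $0$. These bounds add up to $\max_ie_i=\mu_1-\tau$. Under the additional assumptions, each $e_i$ is $0$ or $\mu_1-\tau$, so the first maximal coordinate contributes $\mu_1-\tau$. □

The next lemma provides blocks of quadratic size. Part (a) modifies the all-pairs comparisons of [10, 11] so that at most one candidate survives on any input. Part (b) squares the error in each round, in the manner of pointer jumping in parallel algorithms.

**Lemma 2.** *For every $g\ge1$, there are blocks on $g$ inputs with at most*

*(a) $2$ layers, $g^2$ neurons and weight $\sqrt{2K}$;*

*(b) $2r+5$ layers, $(3r+6)g^2$ neurons and weight $\sqrt w$, if $w\ge1$ and $(w+1)^{2^r}\ge K$.*

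*Proof.* (a) Put $W=2K$ and $F=\sum_jz_j$, where

$$z_j=R\Big(x_j-W\sum_{i<j}R\big(x_i-(1-\tfrac1K)x_j\big)-W\sum_{i>j}R(x_i-x_j)\Big).$$

The factor $W$ is implemented as $\sqrt W$ in each of the two layers.

Suppose that $z_i,z_j>0$ for some $i<j$. Then $0<x_i<(1-1/W)x_j$ and $x_j<(1+1/W)x_i$, which is impossible. Hence at most one $z_j$ is positive, and $0\le F\le\mu_1$. If $x\in\mathcal P_K$ and $j$ is the first maximal coordinate, then all inner terms of $z_j$ vanish, so $z_j=\mu_1$.

(b) For $c\in\mathbb R^g$ and $\varphi\in\mathbb R^g_{\ge0}$, put $a_l=\varphi_1+\dots+\varphi_l$, with $a_0=0$, and

$$G(c,\varphi)=\sum_{l=1}^g\big(R(c_l-a_{l-1})-R(c_l-a_l)\big).$$

The $l$th term is the length of $[a_{l-1},a_l]\cap(-\infty,c_l]$. Therefore, for $D\ge0$ and $0\le\varepsilon\le1$,

$$\text{if } a_g\ge D \text{ and } c_l\in[(1-\varepsilon)D,D]\text{ whenever }\varphi_l>0,\text{ then }G(c,\varphi)\in[(1-\varepsilon)D,D].\tag{1}$$

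Write $\Delta_j=\mu_1-x_j$. We construct forms $y_1,\dots,y_g$ satisfying

$$0\le\mu_1-y_j\le\varepsilon\Delta_j\quad\text{for all }j.\tag{2}$$

To start, fix $j$ and let $y_j=x_j+G(c,\varphi)$, where

$$c_l=x_l-x_j,\qquad\varphi_l=R\Big(x_l-x_j-w\sum_iR(x_i-x_l)\Big).$$

A maximal coordinate $l$ has $\varphi_l=\Delta_j$. If $\varphi_l>0$, then $c_l=\Delta_j-\Delta_l>w\Delta_l$, so $\Delta_l<\Delta_j/(w+1)$. Applying (1) with $D=\Delta_j$ gives (2) for $\varepsilon=1/(w+1)$. For all $j$ together, this takes three layers and at most $4g^2$ neurons. The factor $w$ is split between the first two layers.

Now assume (2). Fix $j$, put $D=\mu_1-y_j$, and let $y_j'=y_j+G(c,\varphi)$, where

$$c_l=y_l-y_j,\qquad\varphi_l=R(x_l-y_j)=R(D-\Delta_l).$$

A maximal coordinate has $\varphi_l=D$. If $\varphi_l>0$, then $\Delta_l<D$, so (2) gives $c_l\in[(1-\varepsilon)D,D]$. By (1),

$$0\le\mu_1-y_j'\le\varepsilon D\le\varepsilon^2\Delta_j .$$

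Thus two layers and $3g^2$ neurons replace $\varepsilon$ by $\varepsilon^2$. Each $y_j$ equals $x_j$ plus a signed sum of neurons that occur in no other $y_l$. Hence these layers need only the weights $\pm1$.

After $r$ rounds we have $\varepsilon\le1/K$, so $(1-1/K)\mu_1\le y_1\le\mu_1$. Lemma 1 with $\tau=y_1$ completes the block, using two more layers and $2g$ neurons. □

When the inputs greatly outnumber the relevant levels of precision, it is cheaper to compare them with common thresholds than with each other.

**Lemma 3.** *Let $m\ge2$.*

*(a) There is a block on $m$ inputs with $4$ layers, $O(mK\log m)$ neurons and weight $1$.*

*(b) There is a network on $m$ inputs with $2$ layers, at most $2m|V|$ neurons and weight $1$, with a form that equals $\mu_1$ whenever $\mu_1\in V$.*

*Proof.* We use the identity $\min(a,b)=a-R(a-b)$.

(a) Put $S=\sum_ix_i$, $\rho=1-1/(2K)$, $T=\lceil2K\ln m\rceil$ and $t_l=\rho^lS$. Define

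$$\tau=t_T+\sum_{l=0}^{T-1}\min\Big(t_l-t_{l+1},\sum_iR(x_i-t_l)\Big)=S-\sum_{l=0}^{T-1}R\Big(t_l-t_{l+1}-\sum_iR(x_i-t_l)\Big).$$

Since $t_T\le S/m\le\mu_1\le t_0$, there is a least $j\le T$ with $t_j\le\mu_1$, and it satisfies $t_j\ge\rho\mu_1$. The minima with $l<j$ vanish, so $\tau\le t_j\le\mu_1$. For $l>j$, we have

$$\mu_1-t_l\ge t_{l-1}-t_l\ge t_l-t_{l+1},$$

so the $l$th minimum equals $t_l-t_{l+1}$. Hence $\tau\ge\rho t_j\ge\rho^2\mu_1\ge(1-1/K)\mu_1$. Now apply Lemma 1.

(b) If $V=\{0=v_0<\dots<v_T\}$, take $\sum_{l=1}^T\min\big(v_l-v_{l-1},\sum_iR(x_i-v_{l-1})\big)$. For $\mu_1=v_j$, the $l$th term is $v_l-v_{l-1}$ if $l\le j$, and $0$ otherwise. □

*Proof of Theorem 1.* We use the blocks of Lemma 2, which have $h$ layers and at most $cg^2$ neurons. Here $(h,c)=(2,1)$ in case (a), and $(h,c)=(2r+5,3r+6)$ in case (b).

First apply $t=\lceil\log_2c\rceil$ levels of the binary tree based on $\max(x,y)=y+R(x-y)$. This takes fewer than $n$ neurons, and none in case (a). Next, put

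$$u=\lceil Q^{2^{-k}}\rceil,\qquad g_i=2u^{2^i}.$$

In round $i=0,\dots,k-1$, split the current $m_i$ numbers into $\lceil m_i/g_i\rceil$ groups of size at most $g_i$, and apply a block to each group. By Section 2, every round preserves the maximum and membership in $\mathcal P_K$. We stop if only one number remains.

We have $g_0\cdots g_{i-1}=2^iu^{2^i-1}$, so $m_i=\lceil n/(2^{t+i}u^{2^i-1})\rceil$. As long as $m_i\ge2$, rounding up costs at most a factor of two. Round $i$ therefore uses at most

$$c\,m_ig_i\le4un/2^i\tag{3}$$

neurons. Inequality (3) also holds for $i=k$, and $g_k\ge Q$.

If $Q=n$, one more round leaves a single number. Otherwise, we apply the appropriate part of Lemma 3 to the remaining $m_k$ numbers, which takes $O(m_kQ)=O(m_kg_k)$ neurons. An output neuron evaluates the final form. Summing (3) gives size $O(un)$. The depth is at most $t+kh+\max(h,4)+1$, which proves (a) and (b).

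In case (a) with a finite set $V$, the last stage has two layers. Together with the output neuron, it has at most $2m_kg_k$ neurons. The depth is then at most $2k+3$, and the size is at most $\sum_{i<k}4un/2^i+8un/2^k=8un$. □

A $b$-bit data type has at most $2^b$ finite nonnegative values. Vectors of unsigned integers lie in $\mathcal P_{2^b}$. In an IEEE 754 format [8] with $p\le b$ significand bits, consecutive nonnegative values $v'<v$ satisfy $v/(v-v')\le2^p$. Its vectors therefore lie in $\mathcal P_{2^p}$. Taking $k=r=\lceil\log_2b\rceil$ and $w=1$ in Theorem 1 gives the following.

**Corollary 1.** *For $b\ge2$ and every $n\ge2$, the maximum of $n$ nonnegative $b$-bit integers or floating-point numbers is computed by a NN of size at most $16n$ and depth at most $2\lceil\log_2b\rceil+3$. It is also computed by a unit-weight NN of size $O(n)$ and depth $O(\log^2b)$.*

| $b$ | depth | weight (unsigned integers) | weight (floating point) |
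|---|---|---|---|
| 16 | 11 | $2^{8.5}$ | $2^{6}$ |
| 32 | 13 | $2^{16.5}$ | $2^{12.5}$ |
| 64 | 15 | $2^{32.5}$ | $2^{27}$ |

**Table 1.** NNs of size at most $16n$ from Corollary 1, valid for every $n$.

As in [11], only the inputs have limited precision, and the neurons compute exactly. For comparison, the unit-weight NN of [11] for $b$-bit integers has size $bn^2+n+1$ and depth $2b+2$.

## 4 Lower Bound

We now show that the exponent in Theorem 1 cannot decay faster than exponentially with the depth, whatever the weights are.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n,K\ge2$, every NN of depth $d$ and size $s$ that computes the maximum on $\mathcal P_K$ satisfies*

$$s\ge n\qquad\text{and}\qquad s\ge\frac{n\cdot\min(n,K)^{2^{-d-2}}}{C\ln n}.$$

The proof makes the layers affine one at a time, while a set of tied maximal inputs remains free to move. A random move takes most neurons of the next layer far from their breakpoints (Lemma 4). We hold the remaining neurons constant by using some of the free inputs to compensate for the others (Lemma 5).

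Besides the inequalities of Markov, Chebyshev and Hoeffding, we use three published results.

**(F1)** [2] If the $\zeta_i$ are independent and uniform on intervals of length one, and $a\ne0$, then $\sum_ia_i\zeta_i$ has density at most $\sqrt2/\|a\|$.

**(F2)** [4] For finitely many $u_i\in\mathbb R^k$ and $\alpha>0$, there are $\omega_i\in[0,1]$, all but at most $k/\alpha$ of them equal to $1$, with the following property. The vectors $\tilde u_i=\omega_iu_i$ satisfy $\tilde u_i^{\top}(\sum_l\tilde u_l\tilde u_l^{\top})^{+}\tilde u_i\le\alpha$ for all $i$, where $+$ denotes the pseudoinverse.

**(F3)** [12] Let $X_i$ be independent positive semidefinite $k\times k$ matrices with $\|X_i\|\le\alpha$ and $\|\sum_i\mathbb EX_i\|\le\nu$. Then $\Pr(\|\sum_iX_i\|\ge t)\le k(e\nu/t)^{t/\alpha}$ for $t\ge\nu$.

For $0<p\le1/10$, we define a *random $p$-move* $v\in[-1,1]^m$ as follows, with all choices independent. Put each index into a set $I$ with probability $p$. Set $\zeta_i=1$ for $i\in I$. For $i\notin I$, draw $\zeta_i$ uniformly from the interval of length one centered at $-p/(1-p)$. Finally, draw $\theta$ uniformly from $[1/2,1]$ and let $v=\theta\zeta$. The $\zeta_i$ are independent, have mean zero, and lie in $[-1,1]$.

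**Lemma 4.** *Every affine function $h$ satisfies $\Pr\big(|h(v)|<p^3\|\nabla h\|\big)\le16p^2$.*

*Proof.* We may assume that $a=\nabla h$ has norm $1$ and that $a_1$ is its largest coordinate in absolute value. Let $E$ be the event $\sum_{i\notin I}a_i^2<p^2$.

Condition on $\theta$ and on a set $I$ for which $E$ fails. By (F1), $h(v)$ has density at most $2\sqrt2/p$. So $|h(v)|<p^3$ has conditional probability at most $6p^2$. It remains to show that $\Pr(E\text{ and }|h(v)|<p^3)\le10p^2$.

Suppose first that $1-a_1^2\ge2p^2$. Then the indices can be split into two sets, each of mass $\sum a_i^2\ge2p^2$. Indeed, take $\{1\}$ as one set if $a_1^2\ge2p^2$. Otherwise, collect indices until their mass lies in $[2p^2,4p^2)$. On $E$, each of the two sets has more than half of its mass in $I$. By Markov's inequality and independence, $\Pr(E)\le(2p)^2$.

Now suppose that $1-a_1^2<2p^2$, so $|a_1|>0.98$. Then $E$ implies $\zeta_1=1$. By Chebyshev's inequality, $|\sum_{i>1}a_i\zeta_i|\le0.48$ except with probability at most $9p^2$. When both conditions hold, $|\langle a,\zeta\rangle|\ge1/2$. The probability over $\theta$ that $|h(v)|<p^3$ is then at most $8p^3\le p^2$. □

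From now on, put $L=8\sqrt{\ln n}$ and $\alpha=1/(32L^2)$. The next lemma satisfies a small number of linear equations. It leaves a constant fraction of the variables free and makes each of the others change slowly.

**Lemma 5.** *Let $u_i\in\mathbb R^k$ for $i\in I$, where $200\le|I|\le n$ and $k\le\alpha|I|/2$. There are a set $A'\subseteq I$ with $|A'|\ge|I|/48$ and a linear map $T:\mathbb R^{A'}\to\mathbb R^I$ with $\|T\|\le\sqrt2$ such that, for all $z$,*

$$\sum_{i\in I}(Tz)_iu_i=0,\qquad(Tz)_i=z_i\ \ (i\in A'),\qquad|(Tz)_i|\le\frac{\|z\|}{4L}\ \ (i\notin A').$$

*Proof.* Apply (F2). At least half of the indices have $\omega_i=1$. If all $\tilde u_i$ vanish, take these indices as $A'$ and extend $z$ by zeros. Otherwise, choose coordinates on the span of the $\tilde u_i$ in which $\sum_i\tilde u_i\tilde u_i^\top=\mathrm{Id}$. Then $\|\tilde u_i\|^2\le\alpha$.

Put each index with $\omega_i=1$ into $A'$ independently with probability $1/12$. By Chebyshev's inequality, $|A'|<|I|/48$ has probability at most $96/|I|<1/2$. By (F3),

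$$\Pr\Big(\Big\|\sum_{i\in A'}\tilde u_i\tilde u_i^\top\Big\|\ge\frac12\Big)\le n(e/6)^{1/(2\alpha)}<\frac12 .$$

Fix a set $A'$ for which neither event occurs. Then $B=\sum_{i\notin A'}\tilde u_i\tilde u_i^\top$ is invertible with $\|B^{-1}\|\le2$, and $y=\sum_{i\in A'}z_i\tilde u_i$ satisfies $\|y\|\le\|z\|/\sqrt2$.

Put $(Tz)_i=z_i$ for $i\in A'$, and

$$(Tz)_i=-\omega_i\langle\tilde u_i,B^{-1}y\rangle\quad\text{for }i\notin A' .$$

The indices outside $A'$ contribute $-BB^{-1}y=-y$ to $\sum_i(Tz)_iu_i$, so this sum vanishes. Each of them satisfies $|(Tz)_i|\le\sqrt{2\alpha}\,\|z\|=\|z\|/(4L)$. Finally, $\sum_{i\notin A'}(Tz)_i^2\le y^\top B^{-1}y\le\|z\|^2$, which gives $\|T\|\le\sqrt2$. □

*Proof of Theorem 2.* If $s<n$, some $v\ne0$ is orthogonal to the vector of input weights of every neuron. The output is then constant in the direction $v$. Choose $i$ with $v_i\ne0$. The point with $x_i=3$ and all other coordinates equal to $1$ has a neighborhood contained in $\mathcal P_K$, on which the output must be $x_i$. This contradiction proves $s\ge n$.

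For the second bound, we may assume $s\le n^2$. Put

$$\Lambda=96\cdot256/\alpha=C\ln n,\qquad\rho_0=\frac n{\Lambda s}.$$

Suppose that the bound fails, so that

$$\rho_0^{-2^{d+2}}\le\min(n,K).\tag{4}$$

Call an affine function $f$ *safe* if $f(0)\ge L\|\nabla f\|$. A safe function is nonnegative on the ball $\|z\|\le L$.

A *stage $j$* consists of a set $A$ of $m_j$ inputs, numbers $\lambda_j,\delta_j>0$, and an affine map $\Phi:\mathbb R^A\to\mathbb R^n$. It also labels each neuron of the first $j$ layers as active or inactive. Feed the NN with $\Phi(z)$, and replace $R$ by the identity at active neurons and by zero at inactive ones. The excitations in the first $j+1$ layers then become affine functions of $z$, which we call *formal excitations*. We require:

1. $\Phi_i(z)=\lambda_j+\delta_jz_i$ for $i\in A$.
2. $\Phi_i$ is safe for every $i$, and $\lambda_j+\delta_j/4-\Phi_i$ is safe for $i\notin A$.
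3. If a labeled neuron has formal excitation $h$, then $h$ is safe if the neuron is active, and $-h$ is safe if it is inactive.

By condition 3 and induction over the layers, the formal and true excitations agree whenever $\|z\|\le L$.

We construct stages $0,\dots,d$ such that, with $\rho_j=m_j/(\Lambda s)$,

$$m_j\ge2,\qquad\rho_j\ge\rho_0^{2^j},\qquad\delta_j\ge\rho_0^{2^{j+2}-3}.\tag{5}$$

Note that $\rho_j\le1/\Lambda\le1/(2L)$, because $m_j\le n\le s$. At stage $0$, the set $A$ contains all inputs, $\lambda_0=1$ and $\delta_0=1/L$.

*Choosing a move.* Given stage $j<d$, let $v\in\mathbb R^A$ be a random $p$-move with $p=96\rho_j\le1/10$. By (4) and (5),

$$\rho_jm_j=\rho_j^2\Lambda s\ge\Lambda\ge5,$$

so $pm_j\ge480$. Call a neuron of layer $j+1$ *near* if its formal excitation $h$ satisfies $|h(v)|<p^3\|\nabla h\|$. Each of the following three statements fails with probability at most $1/4$.

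- Every safe function $f$ listed in conditions 2 and 3 has $f(v)\ge f(0)/2$. There are at most $s+2n\le2n^2$ such functions. By Hoeffding's inequality, each fails with probability at most $2e^{-L^2/8}=2n^{-8}$.
- $|I|\ge pm_j/2$. This follows from Chebyshev's inequality.
- The number $k$ of near neurons is at most $64p^2s$. This follows from Lemma 4 and Markov's inequality.

Fix a move for which all three hold. Since $p=\alpha m_j/(256s)$, we get $k\le\alpha pm_j/4\le\alpha|I|/2$.

*The next stage.* For $i\in I$, let $u_i\in\mathbb R^k$ list the coefficients of $z_i$ in the formal excitations of the near neurons. Take $A'$ and $T$ from Lemma 5, and extend $Tz$ by zeros on $A\setminus I$. With $\gamma=p^3/(2L)$, define

$$\Phi'(z)=\Phi(v+\gamma Tz),\qquad\lambda_{j+1}=\lambda_j+\theta\delta_j,\qquad\delta_{j+1}=\gamma\delta_j .$$

Condition 1 holds on $A'$, because $v_i=\theta$ for $i\in I$.

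The substitution multiplies the norm of every gradient by at most $\sqrt2\gamma\le1/2$. It leaves each previously listed safe function with at least half of its value at the origin. Hence all these functions remain safe.

To complete condition 2, consider $\lambda_{j+1}+\delta_{j+1}/4-\Phi_i'$ for $i\notin A'$.

- If $i\notin A$, it is a safe function plus a positive constant, since $\theta\ge1/2$.
- If $i\in A\setminus I$, it is a positive constant, since $v_i\le\theta$.
- If $i\in I\setminus A'$, it equals $\delta_{j+1}(1/4-(Tz)_i)$, which is safe by Lemma 5.

For condition 3, label each neuron of layer $j+1$ as active if $h(v)\ge0$ and as inactive otherwise. The formal excitation of a near neuron has become constant. For any other neuron, the new gradient has norm at most

$$\sqrt2\gamma\|\nabla h\|\le p^3\|\nabla h\|/L\le|h(v)|/L .$$

In both cases, the required function is safe.

Finally, $m_{j+1}\ge pm_j/96=\rho_jm_j\ge5$, so $\rho_{j+1}\ge\rho_j^2$. Also $\gamma\ge\rho_j^4\ge\rho_0^{2^{j+2}}$. This proves (5) for $j+1$.

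*The contradiction.* At stage $d$, the output is an affine function $N(z)$ on the ball $\|z\|\le L$. Since $\delta_0\le1/2$ and $\delta_{j+1}\le\delta_j/2$, we have $\lambda_d\le2$. Let $e,e'$ be two distinct standard basis vectors of $\mathbb R^A$, and consider

$$z\in\{e,\ 2e,\ e',\ e+e'\}.$$

These points lie in the ball. By conditions 1 and 2, each $\Phi(z)$ is nonnegative and has its maximum in $[\lambda_d+\delta_d,\,3]$, and its nonmaximal coordinates are at most $\lambda_d+\delta_d/4$. By (4) and (5), the ratio of the maximum to the gap is at most

$$4/\delta_d\le\rho_0^{-2^{d+2}}\le K.$$

Thus all four inputs lie in $\mathcal P_K$. Correctness gives $N(2e)-N(e)=\delta_d$ and $N(e+e')-N(e')=0$. These two differences are equal for an affine function, which is a contradiction. □

**Corollary 2.** *Let $c$ be a sufficiently large constant, let $n\ge2^{16}$, and suppose that $\log_2K\ge(\log_2\log_2n)^2$. The least depth of a NN of size at most $cn$ that computes the maximum on $\mathcal P_K$ is $\Theta(\log\log\min(n,K))$.*

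*Proof.* Put $M=\min(n,K)$. The assumptions give $\log_2\log_2n\le\sqrt{\log_2M}$, so $Q\le M^2$. The upper bound is Theorem 1(a) with $k=\lceil\log_2\log_2Q\rceil$. Conversely, Theorem 2 gives

$$2^{d+2}\ge\frac{\ln M}{\ln(cC\ln n)}=\Omega\big(\sqrt{\log M}\big).\qquad\square$$

## 5 Conclusion

Under the gap assumption of Šíma and Cabessa, the quadratic size of their NN can be made linear, which is optimal up to a constant factor. For every fixed data type, this is achieved at a depth that is logarithmic in the number of bits and independent of the size of the pooling window. Theorems 1 and 2 together show that the least size at depth $d\ge5$ is $n\cdot\min(n,K)^{2^{-\Theta(d)}}$, up to a logarithmic factor.

Several questions remain. The exponent lies between $2^{-d-2}$ and $2^{-\lfloor(d-5)/2\rfloor}$, and we do not know its exact value. Theorem 2 concerns all real inputs in $\mathcal P_K$, not the smaller set of $b$-bit vectors, and it gives only $s\ge n$ when $K$ is fixed and $n$ grows. We also do not know whether unit weights allow linear size at depth $O(\log b)$.
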